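\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{question}{Question}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\BB}{\hat{\mathcal{H}}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\tn}{tn}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{On the complexity of learnability with computable learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\citet{Ste22} characterized proper computable PAC learning with computable sample complexity (SCPAC learning), and proved its decision problem $\Sigma_3$-complete. We determine how far these results extend when the sample complexity is unrestricted (CPAC learning). First, we show that proper CPAC learnability is $\Sigma_4$-complete, already for decidable classes of VC dimension 1, while improper CPAC learnability is $\Sigma_3$-complete. Second, we prove a dichotomy for the subclasses of any infinite SCPAC learnable base class. If the teaching numbers in its closure are bounded, with finitely many exceptions, then CPAC and SCPAC learnability coincide and are $\Sigma_3$-complete. Otherwise CPAC learnability is $\Sigma_4$-complete relative to every sufficiently strong oracle. The oracle cannot be dropped in general, but it can for concrete classes. For instance, the problem for classes of halfspaces is $\Sigma_3$-complete over every $\Q^d$ and over $\N^2$, and $\Sigma_4$-complete over $\N^3$.
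\end{abstract}

\maketitle

\section{Introduction}

How much does it matter whether a learning algorithm comes with a computable bound on the amount of data it needs? In the computable PAC (CPAC) framework of \citet{Aga20}, no such bound is required. \citet{Ste22} added the requirement, and showed that the resulting notion of strong CPAC (SCPAC) learnability amounts to finite VC dimension plus computability of empirical risk minimization (ERM). He used this to prove that deciding SCPAC learnability is $\Sigma_3$-complete. He also observed that, by Rice's Theorem, every nontrivial learnability problem is undecidable for a \emph{maximal family}: the family of all effectively enumerable subclasses of a fixed base class.

The complexity of CPAC learnability itself, proper or improper, was left open. \citet{Del23} later constructed a properly CPAC learnable class that is not SCPAC learnable. But one separating class does not tell us whether CPAC learnability has a different characterization that is as simple as Sterkenburg's. Nor does it tell us for which kinds of hypotheses his characterization remains correct.

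Section \ref{sec:compl} answers the first question with a lower bound. Proper CPAC learnability is $\Sigma_4$-complete, even for decidable classes of two-element sets with VC dimension 1 (Theorem \ref{thm:sigma4}). Computability of ERM is a $\Sigma_3$ property, and so is finiteness of the effective VC dimension. Hence no condition of their logical form characterizes proper CPAC learnability. We also show that improper CPAC learnability is $\Sigma_3$-complete.

Section \ref{sec:dich} answers the second question, and turns the argument from Rice's Theorem into a classification (Theorem \ref{thm:dich}). The dividing line is a combinatorial property of the base class that we call \emph{almost teachability}. On one side of the line, Sterkenburg's characterization and his $\Sigma_3$-completeness theorem hold for CPAC learning as they stand. Indeed, a computable proper learner for one fixed accuracy already yields a computable ERM. On the other side, the $\Sigma_4$ lower bound holds relative to every sufficiently strong oracle. We give an example where the oracle is needed, and classify several standard base classes without one (Theorem \ref{thm:concrete}). Section \ref{sec:concl} discusses the consequences for characterizations and for independence from ZFC.

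\subsection*{Related work}
The closest work is that of \citet{Del23}. They characterize improper CPAC learnability by the effective VC dimension, and proper CPAC learnability by finite VC dimension and a computable ``asymptotic ERM.'' Our Lemma \ref{lem:char} recasts the latter result. Their separating example delays the enumeration of hypotheses that are well approximated by others; this is the prototype of the arrays in Definition \ref{def:array}. \citet{KatKra25} show that if every hypothesis is identified by a finite sample, then proper CPAC and SCPAC learnability agree in the realizable case. They note that this fails in the agnostic case, which is the one we study.

\citet{AkbHar24} brought the method of relativizing to all sufficiently strong oracles into this area. They consider classes that depend only on the Turing degree of the oracle, whereas we fix a base class and consider all its enumerable subclasses. For the complexity of unconstrained PAC learnability see \citet{Sch99} and \citet{Cal15}, and for identification in the limit see \citet{Ber14}.

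Our teaching number is a variant of the teaching dimension of \citet{GolKea95}. Certifying by a few examples that a function lies outside a class is a familiar idea in query learning \citep{Hel96} and in the study of proper sample complexity \citep{Bou20}. Lemma \ref{lem:finite} uses the combination of minimax and dual VC dimension due to \citet{MorYeh16}.

\section{Preliminaries}

\subsection{PAC learning}
The domain is $\N$, or a set such as $\Q^d$ identified with $\N$ by a computable bijection. Write $[x]=\{0,\dots,x-1\}$. We identify a function $\N\to\{0,1\}$ with the set of points it labels 1. A sample is a finite sequence of labeled points, and $L_S$ and $L_{\mathcal D}$ denote the 0/1 error on a sample $S$ and under a distribution $\mathcal D$. A map $A$ from samples to hypotheses \emph{PAC learns} $\HH$ if for all $\epsilon,\delta>0$ there is $m(\epsilon,\delta)$ such that
\[
\mathrm{Prob}_{S\sim\mathcal D^m}\Big[L_{\mathcal D}(A(S))\le\inf_{h\in\HH}L_{\mathcal D}(h)+\epsilon\Big]\ge1-\delta
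\]
for all $m\ge m(\epsilon,\delta)$ and all distributions $\mathcal D$ on $\N\times\{0,1\}$. It is \emph{proper} if its values lie in $\HH$.

A \emph{pattern} is a finite partial function $p$ from $\N$ to $\{0,1\}$, and its size $|p|$ is the size of its domain. It is a pattern \emph{of} $f$ if $p\subseteq f$. A class \emph{realizes} $p$ if one of its members extends $p$. Let $B_\HH$ be the set of patterns that $\HH$ realizes. The \emph{closure} $\cl(\HH)$ consists of the functions all of whose patterns lie in $B_\HH$. It is compact in the product topology and has the same VC dimension as $\HH$.

Classes of finite VC dimension have the uniform convergence property \citep[Chapter 6]{ShaBen14}. We use the following standard consequence.

\begin{fact}\label{fact:vc}
For all $d$ and $\epsilon>0$ there is $k=k(d,\epsilon)\ge1$ such that the following hold for every class $\mathcal F$ of VC dimension at most $d$, on any domain, and every finitely supported distribution $\mu$ on that domain.
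\begin{enumerate}
\item[(a)] There are $y_1,\dots,y_k$ in the support of $\mu$ with $|\mu(g=1)-\frac1k\sum_i g(y_i)|\le\epsilon$ for all $g\in\mathcal F$.
\item[(b)] For every function $f$ there is a set $Y$ of at most $k$ points in the support of $\mu$ such that every $g\in\mathcal F$ that agrees with $f$ on $Y$ has $\mu(g\ne f)\le\epsilon$.
\end{enumerate}
\end{fact}
Part (b) is (a) applied to the sets $\{x:g(x)\ne f(x)\}$, which form a class of the same VC dimension.

\subsection{Computable PAC learning}
A class is \emph{CPAC learnable} if it is PAC learned by a total computable proper learner, which outputs programs for its hypotheses. It is \emph{SCPAC learnable} if, in addition, $m(1/a,1/b)$ can be chosen computable in the positive integers $a,b$. For \emph{improper} learnability we drop properness. We count the empty class as unlearnable.

A nonempty class is \emph{recursively enumerably representable} (RER) if it is the range of a uniformly computable sequence of hypotheses. In that case $B_\HH$ is computably enumerable (c.e.). We cite the following results by their numbers in the arXiv versions.

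\begin{fact}[{\citealp[Theorem 2 and Lemma 2]{Ste22}}]\label{fact:scpac}
An RER class $\HH$ is SCPAC learnable if and only if it has finite VC dimension and $B_\HH$ is computable. The latter condition is equivalent to the computability of ERM for $\HH$.
\end{fact}

\begin{fact}[{\citealp[Theorem 3]{Del23}}]\label{fact:witness}
A nonempty class $\HH$ is improperly CPAC learnable if and only if it is improperly SCPAC learnable, if and only if for some $k\ge 1$ there is a computable \emph{witness} that assigns to each $k$-element set a pattern on that set outside $B_\HH$.
\end{fact}

Say that a proper learner \emph{attains accuracy $\epsilon$ at $m$} if, for every distribution, its excess risk on samples of length $m$ is at most $\epsilon$ with positive probability. The next observation comes from the proof of Sterkenburg's Theorem 2.

\begin{fact}\label{fact:test}
Suppose that a proper learner $A$ for $\HH$ attains accuracy $\epsilon$ at $m$, and that $1\le|p|<1/\epsilon$. Then $p\in B_\HH$ if and only if $p\subseteq A(S)$ for some length-$m$ sample $S$ of pairs from $p$.
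\end{fact}
\begin{proof}
The right-to-left direction holds by properness. Conversely, if $p\in B_\HH$, then under the uniform distribution on $p$ the best risk in $\HH$ is $0$. Any hypothesis that does not extend $p$ has risk at least $1/|p|>\epsilon$.
\end{proof}

\subsection{Families of hypothesis classes}
A \emph{base class} $\BB$ is an RER class with a fixed uniformly computable listing. The $e$-th c.e.\ set $W_e$ picks out the subclass $\HH_e$ of hypotheses with an index in $W_e$, and $\{\HH_e\}_{e}$ is the \emph{maximal family} over $\BB$. A subclass picked out by a computable set is \emph{decidably representable} (DR). More generally, a \emph{computable family} is any sequence of classes whose members can be enumerated uniformly. Its \emph{CPAC problem} is the set of indices of its CPAC learnable classes, and likewise for the other notions. By the CPAC problem \emph{over} $\BB$ we mean that of the maximal family.

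For every computable family, finiteness of VC dimension is $\Sigma_2$ and the SCPAC problem is $\Sigma_3$ \citep[Section 4.2]{Ste22}. Our hardness proofs start from a classical theorem \citep[Section IV.3]{Soa87}.

\begin{fact}\label{fact:rec}
For every $\Sigma_3$ set $M$ there is a computable $g$ such that $W_{g(a)}$ is cofinite if $a\in M$, and incomputable if $a\notin M$.
\end{fact}

Completeness always refers to many-one reductions. When we work \emph{relative to} an oracle $Z$, enumerations, learners and their output programs may all consult $Z$. All the facts above relativize.

Let $\langle n,j\rangle$ be the Cantor pairing function, so that $\langle n,j\rangle\ge\max(n,j)$. The \emph{level} of the number $m=\langle n,j\rangle$ is $\ell(m)=n$. The level of a pattern is its size. If $R\subseteq B$ are sets of numbers, or sets of patterns, then $R$ is a \emph{thick} subset of $B$ if $B\setminus R$ has only finitely many elements of each level. The term is borrowed from Shoenfield's Thickness Lemma \citep[Chapter VIII]{Soa87}.

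\section{Arithmetical complexity of computable learnability}\label{sec:compl}

\subsection{Proper CPAC learnability}
We first put CPAC learnability in a form that can be compared with Fact \ref{fact:scpac}.

\begin{lemma}\label{lem:char}
An RER class $\HH$ is CPAC learnable if and only if it has finite VC dimension and $B_\HH$ has a computable thick subset.
\end{lemma}
\begin{proof}
Let $A$ be a computable proper PAC learner. The VC dimension is then finite. Fix a coding of patterns by positive integers. Let $R$ consist of the empty pattern and each $p$ such that $p\subseteq A(S)$ for some sample $S$ of pairs from $p$ whose length is the code of $p$. This is a computable subset of $B_\HH$. By Fact \ref{fact:test}, it contains every $p\in B_\HH$ of size $k$ whose code is at least $m(\frac1{k+1},\frac12)$. So it is thick.

Conversely, let $R$ be a computable thick subset of $B_\HH$. Let $g_0,g_1,\dots$ enumerate $\HH$, and let $d$ be its VC dimension. Given a sample $S$ of length $m$, form a finite list consisting of $g_0,\dots,g_m$ and, for each $p\in R$ whose points all occur in $S$, the first $g_i$ that extends $p$. Let $A(S)$ minimize $L_S$ over this list. Then $A$ is computable and proper.

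Fix $\epsilon>0$ and put $k=k(d,\epsilon)$. For all large $m$, the finitely many patterns of size at most $k$ in $B_\HH\setminus R$ are realized by $g_0,\dots,g_m$. Take a sample $S$ of such a length, and let $h$ minimize $L_S$ over $\HH$. Apply Fact \ref{fact:vc}(b) to $h$ and the empirical distribution of the points of $S$. The list contains a hypothesis that agrees with $h$ on the resulting set $Y$, so $L_S(A(S))\le L_S(h)+\epsilon$. By uniform convergence, the excess risk of $A$ is at most $3\epsilon$ with probability tending to 1, uniformly in the distribution.
\end{proof}

\begin{proposition}\label{prop:upper}
The CPAC problem of every computable family is $\Sigma_4$.
\end{proposition}
\begin{proof}
Nonemptiness and finiteness of VC dimension are $\Sigma_2$. The remaining condition says that there is an $e$ such that (i) $\phi_e$ is total, (ii) $\phi_e(p)=1$ implies $p\in B_\HH$, and (iii) for every $k$ there is a $c$ such that no $p\in B_\HH$ of size $k$ and code above $c$ has $\phi_e(p){\downarrow}\ne1$. Since $B_\HH$ is uniformly c.e., (i) and (ii) are $\Pi_2$ and (iii) is $\Pi_3$.
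\end{proof}

For the lower bound we use a configuration of \emph{targets} $f_{m,0}$, each accompanied by \emph{decoys} $f_{m,1},\dots,f_{m,r_m}$. A pattern of size $\ell(m)$ cannot distinguish the $m$-th target from all its decoys, but a slightly larger pattern can.

\begin{definition}\label{def:array}
An \emph{array} in $\BB$ consists of a function $f_\infty$ and, for each $m\in\N$, a number $r_m\ge1$, a pattern $p_m$, functions $f_{m,i}$, and hypotheses $h_{m,i,t}\in\BB$ (for $0\le i\le r_m$ and $t\in\N$), such that:
\begin{enumerate}
\item[(A1)] $h_{m,i,t}$ agrees with $f_{m,i}$ on $[t]$ and with $f_\infty$ on $[m]$;
\item[(A2)] $\{f_{m,1},\dots,f_{m,r_m}\}$ realizes every pattern of $f_{m,0}$ of size at most $\ell(m)$;
\item[(A3)] $p_m\subseteq h_{m',i,t}$ if and only if $m'=m$ and $i=0$;
\item[(A4)] $|p_m|\le\ell(m)+3$.
\end{enumerate}
The array is \emph{computable} if $r_m$, $p_m$, and an index of $h_{m,i,t}$ in $\BB$ are computable from the subscripts.
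\end{definition}

\begin{example}\label{ex:pairs}
The base class of two-element sets has a computable array. Put $f_\infty=\emptyset$ and $r_m=\ell(m)+1$, and for $1\le i\le r_m$ let
\begin{gather*}
f_{m,0}=\{\langle m,0\rangle\},\qquad h_{m,0,t}=\{\langle m,0\rangle,\langle m,r_m+1+t\rangle\},\\
f_{m,i}=h_{m,i,t}=\{\langle m,0\rangle,\langle m,i\rangle\}.
\end{gather*}
Let $p_m$ be the restriction of $f_{m,0}$ to $\langle m,0\rangle,\dots,\langle m,r_m\rangle$. Condition (A2) holds because a pattern of size at most $\ell(m)$ omits some $\langle m,i\rangle$ with $1\le i\le r_m$. The other conditions are immediate.
\end{example}

Fix a computable array. Given a computable enumeration of a set $E$, let $t(m)$ be the stage at which $m\in E$ appears, and define
\[
\HH(E)=\{h_{m,i,t}: m,t\in\N,\ 1\le i\le r_m\}\cup\{h_{m,0,t(m)}:m\in E\}.
\]
An index of $\HH(E)$ in the maximal family can be computed from an index of $E$.

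\begin{lemma}\label{lem:array}
The set $B_{\HH(E)}$ has a computable thick subset if and only if $E$ has one.
\end{lemma}
\begin{proof}
By (A3), the $p_m$ are distinct, and $p_m\in B_{\HH(E)}$ exactly when $m\in E$. So if $R$ is a computable thick subset of $B_{\HH(E)}$, then $\{m:p_m\in R\}$ is a computable subset of $E$, and it is thick by (A4).

Conversely, let $D$ be any computable subset of $E$. From $x$ we can compute the finite subclass
\[
G_x=\{h_{m,i,t}: m,t\le x,\ i\ge1\}\cup\{h_{m,0,t(m)}: m\le x,\ m\in E,\ (m\in D\text{ or }t(m)\le x)\}.
\]
Let $x(p)$ be least with $\dom p\subseteq[x(p)]$, and let $R$ be the set of $p$ realized by $G_{x(p)}$. This is a computable subset of $B_{\HH(E)}$. We claim that
\begin{equation}\label{eq:miss}
p\in B_{\HH(E)}\setminus R\ \Longrightarrow\ (\exists m\in E\setminus D)\,[\,\ell(m)<|p|\ \text{ and }\ x(p)<t(m)\,].
\end{equation}
Write $x=x(p)$, and take one of the hypotheses $h_{m,i,t}$ listed in $\HH(E)$ that extends $p$. If $m>x$, then (A1) gives $p\subseteq f_\infty$ and hence $p\subseteq h_{x,1,0}\in G_x$. So $m\le x$. If $i\ge1$, then $p\subseteq h_{m,i,\min(t,x)}\in G_x$. So $i=0$. As this hypothesis is not in $G_x$, we have $m\in E\setminus D$ and $t=t(m)>x$. In particular $p\subseteq f_{m,0}$. If $|p|\le\ell(m)$, then (A2) and (A1) give $p\subseteq h_{m,i',x}\in G_x$ for some $i'\ge1$. This proves \eqref{eq:miss}.

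If $D$ is thick, then for each size $|p|$ only finitely many $m$ can occur in \eqref{eq:miss}. This bounds $x(p)$, so $R$ is thick.
\end{proof}

Now let $V$ be a $\Sigma_2$ set, with $n\notin V\Leftrightarrow(\forall u)(\exists v)\,P(n,u,v)$ for a computable $P$. Define the c.e.\ set
\[
E_V=\{\langle n,j\rangle:(\forall u\le j)(\exists v)\,P(n,u,v)\}.
\]
It contains finitely many numbers of level $n$ if $n\in V$, and all of them otherwise.

\begin{lemma}\label{lem:jump}
For every oracle $Z$, the set $E_V$ has a $Z$-computable thick subset if and only if $V\le_T Z'$.
\end{lemma}
\begin{proof}
If $D$ is such a subset, then $V(n)=1-\lim_jD(\langle n,j\rangle)$, so $V\le_TZ'$ by the Limit Lemma. Conversely, let $V(n)=\lim_sv(n,s)$ with $v$ computable in $Z$. Given $\langle n,j\rangle$, find the first $s\ge j$ such that $\langle n,j\rangle$ has entered $E_V$ by stage $s$ or $v(n,s)=1$. Such an $s$ exists whether or not $n\in V$. Put $\langle n,j\rangle$ in $D$ just if the first alternative holds at $s$. For $n\notin V$ this happens for all large $j$, and for $n\in V$ level $n$ of $E_V$ is finite. So $D$ is thick.
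\end{proof}

\begin{theorem}\label{thm:sigma4}
If a base class has finite VC dimension and a computable array, then the CPAC problem over it is $\Sigma_4$-complete. Moreover, there is a uniformly decidable family of classes of two-element sets, each of VC dimension 1, whose CPAC problem is $\Sigma_4$-complete.
\end{theorem}
\begin{proof}
The upper bound is Proposition \ref{prop:upper}. Let $M$ be $\Sigma_4$, that is, $\Sigma_3$ relative to $\emptyset'$. Fact \ref{fact:rec} relative to $\emptyset'$ gives sets $V_a$, uniformly c.e.\ in $\emptyset'$ and hence uniformly $\Sigma_2$, such that $a\in M$ if and only if $V_a\le_T\emptyset'$. By Lemmas \ref{lem:char}--\ref{lem:jump}, this holds if and only if $\HH(E_{V_a})$ is CPAC learnable.

For the second statement, use the array of Example \ref{ex:pairs} and a $\Sigma_4$-complete $M$. Deciding whether a given pair is in $\HH(E)$ requires at most checking whether a given $m$ enters $E$ at a given stage. Further, the two points of a hypothesis are $\langle m,0\rangle$ and some $\langle m,j\rangle$, and no hypothesis contains the second without the first. So no two points are shattered.
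\end{proof}

The difficulty in these classes lies entirely in combining the learners for different accuracies.

\begin{proposition}\label{prop:high}
There is a DR class of VC dimension 1 with the following properties.
\begin{enumerate}
\item[(a)] For each $\epsilon>0$, some computable proper learner has excess risk at most $\epsilon$ with probability tending to 1, uniformly in the distribution.
\item[(b)] The class is CPAC learnable relative to $Z$ if and only if $Z$ is high, that is, $\emptyset''\le_TZ'$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take $\HH(E_V)$ for the array of Example \ref{ex:pairs} and $V=\emptyset''$. Part (b) follows from Lemma \ref{lem:jump} and the relativizations of Lemmas \ref{lem:char} and \ref{lem:array}. For (a), put $k=k(1,\epsilon/3)$. The set $D=\{m\in E_V:\ell(m)<k\}$ is computable, since each of its finitely many levels is finite or full. By \eqref{eq:miss}, the corresponding $R$ contains all realized patterns of size at most $k$. The learner built from $R$ in Lemma \ref{lem:char} is then as required.
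\end{proof}

\subsection{Improper CPAC learnability}
Without properness the complexity drops again. For the lower bound we add a timing condition to the diagonalization of \citet[Theorem 5]{Del23}.

\begin{proposition}\label{prop:improper}
The improper CPAC problem of every computable family is $\Sigma_3$. It is $\Sigma_3$-complete for some computable family of classes of VC dimension at most 1.
\end{proposition}
\begin{proof}
The statement that $\phi_e$ is a witness for $k$-element sets is $\Pi_2$, so Fact \ref{fact:witness} gives the upper bound.

Let $M$ be $\Sigma_3$-complete. Take a computable $g$ such that $a\in M$ if and only if some $W_{g(a,n)}$ is infinite. Computably partition $\N$ into blocks $I_{k,e,s}$ of size $k+1$. The $a$-th class contains $\emptyset$ and at most one further hypothesis for each block. For the block $I=I_{k,e,s}$, wait until $\phi_e(I)$ converges or some $W_{g(a,n)}$ with $n\le k$ has more than $s$ elements. If at that stage $\phi_e(I)$ has converged to a pattern on $I$, enumerate the extension of this pattern by zeros. The hypotheses are pairwise disjoint sets, so the VC dimension is at most 1.

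Suppose $a\notin M$. For any $k,e$ and large enough $s$, the second event never occurs. Hence $\phi_e$ fails to be a witness on $I_{k,e,s}$.

Suppose instead that $W_{g(a,n)}$ is infinite, and let $|X|=n+2$. If $X$ meets two blocks, then the all-ones pattern on $X$ is not realized. Otherwise $X$ lies in a block with $k\ge n$, for which the wait ends. We can then compute the at most two patterns realized on $X$, and output another one. This gives a computable witness.
\end{proof}

\section{A dichotomy for maximal families}\label{sec:dich}

\subsection{Teachability}
An array requires targets that are hard to single out among finitely many rivals. This suggests the following notion.

\begin{definition}
The \emph{teaching number} $\tn(f)$ of $f\in\cl(\BB)$ is the least $k$ such that, for every finite $G\subseteq\cl(\BB)\setminus\{f\}$, some pattern of $f$ of size at most $k$ is not realized by $G$. If there is no such $k$, then $\tn(f)=\infty$. The class $\BB$ is \emph{almost teachable} if there is a $k\in\N$ with $\tn(f)\le k$ for all but finitely many $f\in\cl(\BB)$.
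\end{definition}

Unlike in the usual teaching dimension, the pattern may depend on $G$. It also matters that we pass to the closure and allow exceptions.

\begin{example}
Over the base class of singletons, each singleton has teaching number 1, and the only other member of the closure is $\emptyset$, with $\tn(\emptyset)=\infty$. This class is almost teachable. Over the base class of two-element sets, each pair has teaching number at most 2. But the closure contains all singletons, and their teaching number is infinite. This class is not almost teachable.
\end{example}

\begin{theorem}\label{thm:dich}
Let $\BB$ be an infinite SCPAC learnable base class. The SCPAC problem over $\BB$ is $\Sigma_3$-complete. For the CPAC problem there are two cases.
\begin{enumerate}
\item[(a)] If $\BB$ is almost teachable, then every CPAC learnable RER subclass is SCPAC learnable, so the CPAC problem over $\BB$ is $\Sigma_3$-complete. The same holds relative to every oracle.
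\item[(b)] If $\BB$ is not almost teachable, then there is a $Z_0$ such that, relative to every $Z\ge_TZ_0$, the CPAC problem over $\BB$ is $\Sigma_4$-complete.
\end{enumerate}
In particular, $\BB$ is almost teachable if and only if, relative to every oracle, CPAC and SCPAC learnability coincide on its maximal family.
\end{theorem}

The first statement is Proposition \ref{prop:sigma3} below. Part (a) follows from Propositions \ref{prop:sigma3} and \ref{prop:boost}, whose proofs relativize. Part (b) follows from Proposition \ref{prop:exists} and the relativization of Theorem \ref{thm:sigma4}, taking for $Z_0$ any oracle that computes the array. The last statement follows because a $\Sigma_4$-complete set is not $\Sigma_3$.

\subsection{The $\Sigma_3$ case}
Sterkenburg proved $\Sigma_3$-hardness for a family of classes of thresholds. We first extend this to all the base classes in question.

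\begin{proposition}\label{prop:sigma3}
The SCPAC problem over every infinite SCPAC learnable base class $\BB$ is $\Sigma_3$-complete.
\end{proposition}
\begin{proof}
We find a subclass $U=\{u_0,u_1,\dots\}$, given by a computable sequence of indices, such that $B_U$ is computable and each $u_i$ has a pattern $q_i$ that no $u_j$ with $j\ne i$ extends. The $q_i$ need not be computable from $i$.

If every member of $\BB$ is isolated in $\BB$, list $\BB$ without repetitions. This is possible because the set of least indices of hypotheses is c.e. Otherwise, fix a non-isolated $h\in\BB$. The points at which some member of $\BB$ first differs from $h$ form an infinite computable set $x_0<x_1<\cdots$. Search for $u_i\in\BB$ that first differs from $h$ at $x_i$, and let $q_i$ be its restriction to $[x_i+1]$. A pattern with domain in $[x]$ is realized by $U$ just if it is realized by $u_0,\dots,u_x$, so $B_U$ is computable.

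For a c.e.\ set $W$, put $U_W=\{u_i:i\in W\}$. Suppose $W$ is cofinite. Then $U_W$ realizes $p$ just if $B_U$ contains an extension of $p$ to $\dom p\cup\bigcup_{i\notin W}\dom q_i$ that extends no $q_i$ with $i\notin W$. This is decidable. On the other hand, $i\in W$ just if $U_W$ realizes every pattern of $u_i$. So if $B_{U_W}$ is computable, then $W$ is co-c.e.\ and hence computable. Facts \ref{fact:scpac} and \ref{fact:rec} now give the result.
\end{proof}

To compare CPAC with SCPAC learnability we need two lemmas. The first says when decidability of small patterns extends to all patterns.

\begin{lemma}\label{lem:hull}
Let $B_{\BB}$ be computable and let $\HH\subseteq\BB$ be RER. Suppose that, for some $K$, the patterns of size at most $K$ in $B_\HH$ form a computable set, and only finitely many $f\in\cl(\BB)\setminus\cl(\HH)$ have all their patterns of size at most $K$ in $B_\HH$. Then $B_\HH$ is computable.
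\end{lemma}
\begin{proof}
For each of these finitely many $f$, fix a pattern of $f$ outside $B_\HH$. Call a pattern \emph{forbidden} if it is one of these, or lies outside $B_{\BB}$, or has size at most $K$ and lies outside $B_\HH$. The set of forbidden patterns is computable, and $\cl(\HH)$ consists exactly of the functions with no forbidden pattern. By compactness, $p\notin B_\HH$ just if there is a $t$ with $\dom p\subseteq[t]$ such that every extension of $p$ to $[t]$ contains a forbidden pattern. So $B_\HH$ is co-c.e.\ as well as c.e.
\end{proof}

The second lemma replaces an arbitrary class of rivals by a finite one.

\begin{lemma}\label{lem:finite}
For all $d$ and $n\ge1$ there is a $K$ with the following property. If $\HH$ has VC dimension at most $d$ and realizes all patterns of $f$ of size at most $K$, then some finite subset of $\cl(\HH)$ realizes all patterns of $f$ of size at most $n$.
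\end{lemma}
\begin{proof}
Put $\epsilon=1/(4n)$, $K=k(d,\epsilon)$, and $r=k(2^{d+1},\epsilon)$. Fix $t\ge1$. By Fact \ref{fact:vc}(b) and the assumption on $f$, for every distribution $\mu$ on $[t]$ some $g\in\HH$ has $\mu(g\ne f)\le\epsilon$. The minimax theorem, applied to the finitely many restrictions of $\HH$ to $[t]$, gives a finitely supported distribution $\nu$ on $\HH$ such that
\[
\nu\{g:g(x)\ne f(x)\}\le\epsilon\qquad\text{for all }x\in[t].
\]
The sets $\{g:g(x)\ne f(x)\}$ form the dual of a class of VC dimension at most $d$, so they have VC dimension less than $2^{d+1}$ \citep{Ass83}. By Fact \ref{fact:vc}(a) there are $g_1,\dots,g_r\in\HH$ such that, at each $x\in[t]$, at most $2\epsilon r$ of them differ from $f$.

The tuples in $\cl(\HH)^r$ with this property form a nonempty closed set that decreases with $t$. By compactness, one tuple has the property at all $x\in\N$. A pattern of $f$ of size at most $n$ conflicts with at most $2\epsilon rn=r/2$ of its entries, so some entry extends it.
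\end{proof}

\begin{proposition}\label{prop:boost}
For every almost teachable SCPAC learnable base class $\BB$ there is an $\epsilon_0>0$ with the following property. If an RER class $\HH\subseteq\BB$ has a computable proper learner that attains accuracy $\epsilon_0$ at some sample size, then $\HH$ is SCPAC learnable.
\end{proposition}
\begin{proof}
Let $d$ be the VC dimension of $\BB$, and let $n\ge1$ bound the teaching numbers of all but finitely many members of $\cl(\BB)$. Take $K$ from Lemma \ref{lem:finite} and put $\epsilon_0=1/(K+1)$. By Fact \ref{fact:test}, the patterns of size at most $K$ in $B_\HH$ form a computable set.

Suppose $f\in\cl(\BB)\setminus\cl(\HH)$ has all its patterns of size at most $K$ in $B_\HH$. The finite set given by Lemma \ref{lem:finite} does not contain $f$, and so shows that $\tn(f)>n$. Hence there are only finitely many such $f$. Now apply Lemma \ref{lem:hull} and Fact \ref{fact:scpac}.
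\end{proof}

Thus over an almost teachable base class, learning to one fixed accuracy is enough. By Proposition \ref{prop:high}, over the two-element sets it is not even enough to have a separate learner for every accuracy.

\subsection{The $\Sigma_4$ case}
Large teaching numbers supply targets and decoys. What remains is to keep the different targets apart, by patterns whose size depends only on the level.

\begin{proposition}\label{prop:exists}
Every base class that is not almost teachable has an array.
\end{proposition}
\begin{proof}
Choose distinct $u_k\in\cl(\BB)$ with $\tn(u_k)>k$. This property persists in subsequences. By compactness we may therefore assume that the $u_k$ converge to some $f_\infty$, that none of them equals $f_\infty$, and that the least point $x_k$ where $u_k$ differs from $f_\infty$ strictly increases with $k$. In particular $x_k\ge k$.

We proceed in stages. Before stage $m$ we have defined $p_{m'}$ and the $f_{m',i}$ for $m'<m$, and the $h_{m',i,t}$ for $m',t<m$. Call these finitely many functions $f_{m',i}$ and $h_{m',i,t}$ \emph{old}. Put $n=\ell(m)$, and take $z\ge m$ such that $[z]$ contains the domains of all earlier $p_{m'}$. By the pigeonhole principle there are $k>k'\ge n+z$ such that
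\begin{equation}\label{eq:old}
\text{each old function agrees with $f_\infty$ at both or at neither of $x_{k'},x_k$.}
\end{equation}
Set $f_{m,0}=u_k$. It agrees with $f_\infty$ on $[z]$ and at $x_{k'}$, but not at $x_k$.

Since $\tn(u_k)>n+z$, some finite subset of $\cl(\BB)\setminus\{u_k\}$ realizes all patterns of $u_k$ of size at most $n+z$. Those of its members that agree with $u_k$ on $[z]$ still realize all patterns of $u_k$ of size at most $n$. Let $\{f_{m,1},\dots,f_{m,r_m}\}$ be a minimal set of such members that does so. It is nonempty, as it realizes the empty pattern.

By minimality, some pattern $q\subseteq u_k$ of size at most $n$ is not realized by $\{f_{m,2},\dots,f_{m,r_m}\}$. Choose $y$ with $f_{m,1}(y)\ne u_k(y)$, and let $p_m$ be the restriction of $u_k$ to $\dom q\cup\{y,x_{k'},x_k\}$. Finally, for all $m',t$ with $\max(m',t)=m$ and all $i\le r_{m'}$, choose $h_{m',i,t}\in\BB$ that agrees with $f_{m',i}$ on $[z]\cup\dom p_m$. This ends stage $m$.

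Conditions (A1), (A2) and (A4) hold by construction. For (A3), fix $m$. By \eqref{eq:old}, no function that is old at stage $m$ extends $p_m$. By the choice of $q$ and $y$, no $f_{m,i}$ with $i\ge1$ does. For $m'>m$, each $f_{m',i}$ agrees with $f_\infty$ on $\dom p_m$, and so does not extend $p_m$ either. Hence $p_m\subseteq f_{m',i}$ just if $(m',i)=(m,0)$. A hypothesis $h_{m',i,t}$ chosen at stage $m$ or later agrees with $f_{m',i}$ on $\dom p_m$. One chosen earlier is old at stage $m$ and has $m'<m$. This gives (A3).
\end{proof}

This completes the proof of Theorem \ref{thm:dich}. The last construction is not effective, and in general it cannot be made so.

\begin{proposition}\label{prop:oracle}
There is an SCPAC learnable base class of VC dimension 1 that is not almost teachable, but all of whose CPAC learnable RER subclasses are SCPAC learnable.
\end{proposition}
\begin{proof}
For each $j$ we build a tree on the points $\langle j,s\rangle$, $s\in\N$. Its root $\langle j,0\rangle$ is the initial \emph{center}. At step $s\ge1$, attach $\langle j,s\rangle$ as a child of the current center. Then check whether there are an unused $e\le j$ and a child $v$ of the center such that $\phi_e(v)$ converges to $0$ within $s$ steps. If so, take the least such pair, declare $e$ used in this tree, and make $v$ the center.

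The center moves at most $j+1$ times. So there is a final center $c_j$. It has infinitely many children, all of them leaves, and the tree has only finitely many other nodes. Let $\BB$ consist of the root-to-leaf paths of all these trees. It has VC dimension 1.

For a node $v$, let $g_v$ be the path that runs from the root to $v$ and then follows first children to a leaf. Membership in $g_v$ is decidable uniformly in $v$, because we can compute the ancestors of any node and tell which of them are first children. So the $g_v$ list $\BB$ as a base class.

Next we check that $B_{\BB}$ is computable. Patterns without a 1 are realized, and patterns with 1s in two trees are not. It therefore suffices to show that each path in the $j$-th tree agrees on $\langle j,0\rangle,\dots,\langle j,s\rangle$ with $g_{\langle j,s'\rangle}$ for some $s'\le s+1$. Let $u$ be the last node of the path that is present by step $s$. If $u$ has no children by step $s$, take $g_u$. Otherwise $u$ receives children both by step $s$ and after it. The children of a node are attached at consecutive steps, so $\langle j,s+1\rangle$ is a child of $u$, and we take $g_{\langle j,s+1\rangle}$. Thus $\BB$ is SCPAC learnable.

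The closure of $\BB$ adds only $\emptyset$ and the paths $f_j$ from the roots to the $c_j$. The children of $c_j$ show that $\tn(f_j)=\infty$, so $\BB$ is not almost teachable.

Let $\HH\subseteq\BB$ be RER and CPAC learnable. By Fact \ref{fact:test}, the patterns of size 1 in $B_\HH$ form a computable set. So the union $U$ of all members of $\HH$ has a computable characteristic function $\phi_e$. Suppose $f\in\cl(\BB)$ has all its patterns of size 1 in $B_\HH$, so that $f\subseteq U$. If $f\in\BB$, then $f\in\HH$, since no other hypothesis contains its leaf. If $f=f_j$ with $j\ge e$, then $e$ is never used in the $j$-th tree, since all centers lie on $f_j\subseteq U$. Then every child of $c_j$ lies in $U$, or the center would move again. So the paths to these children are in $\HH$, and $f_j\in\cl(\HH)$. Only $\emptyset,f_0,\dots,f_{e-1}$ remain, and Lemma \ref{lem:hull} applies with $K=1$.
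\end{proof}

\subsection{Concrete base classes}
For the following standard classes no oracle is needed. Boxes are axis-parallel, boxes and triangles are closed with rational vertices, and halfspaces are sets $\{x:w\cdot x\le\theta\}$ with rational $w$ and $\theta$. From here on, $d\ge1$ denotes the dimension of the domain.

\begin{theorem}\label{thm:concrete}
The CPAC problem coincides with the SCPAC problem, and is $\Sigma_3$-complete, over
\begin{enumerate}
\item[(a)] boxes in $\Q^d$ or $\N^d$;
\item[(b)] halfspaces in $\Q^d$;
\item[(c)] halfspaces in $\N^2$.
\end{enumerate}
The CPAC problem is $\Sigma_4$-complete over
\begin{enumerate}
\item[(d)] unions of two intervals in $\N$;
\item[(e)] triangles in $\Q^2$;
\item[(f)] halfspaces in $\N^d$, for $d\ge3$.
\end{enumerate}
\end{theorem}
\begin{proof}
All these classes are infinite and have finite VC dimension. In (a)--(c), realizability of patterns is decidable by linear programming, so it suffices to show almost teachability. In (d)--(f) it suffices to give a computable array.

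(a) A member of the closure contains the bounding box of each of its finite subsets. Let $f\ne\emptyset$ be in the closure, fix $o\in f$, and let $G$ be a finite set of other members. From each $g\in G$ with $f\not\subseteq g$, pick a point of $f\setminus g$. Two opposite corners of the bounding box of $o$ and these points lie in $f$, and together they exclude all such $g$.

If instead $g\supsetneq f$, take $y\in g\setminus f$. The $d$ points obtained by replacing one coordinate of $o$ with that of $y$ all lie in $g$. Their bounding box contains $y$, so one of them lies outside $f$; pick it. The picked points lie on the $2d$ axis-parallel rays from $o$. On each ray, the picked point nearest to $o$ excludes every $g$ whose point is on that ray. So $\tn(f)\le2d+2$.

(b) Let $f$ be in the closure. Its positive and negative points have disjoint convex hulls in $\mathbb R^d$. We claim that if $V$ is an affine subspace of $\Q^d$ of dimension $e$ and $X\subseteq V$ is finite, then there is a $Y\subseteq V$ with $|Y|\le(e+1)(e+2)$ such that each $x\in X$ is in the convex hull of the points of $Y$ with label $f(x)$.

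We use induction on $e$. If $f$ is constant on $V$, which includes the case $e=0$, take the vertices of a simplex containing $X$. Otherwise, a nonconstant real affine function $\lambda$ on the real affine hull of $V$ weakly separates the two labels. Then $f$ is constant on $V\cap\{\lambda>0\}$ and on $V\cap\{\lambda<0\}$. On each of these open sides, enclose the points of $X$ in a simplex with $e+1$ rational vertices on that side. The set $V\cap\{\lambda=0\}$ is empty or a rational affine subspace of smaller dimension, and needs at most $e(e+1)$ further points. This proves the claim.

Now take $V=\Q^d$, and let $X$ contain a point of disagreement with $f$ for each of finitely many rivals. A member of the closure that agrees with $f$ on $Y$ also agrees with it on $X$. So $\tn(f)\le(d+1)(d+2)$.

(c) There is an absolute constant $C$ such that every halfspace on a grid $[k]^2$ is determined among these halfspaces by its values at $C$ points. This is the case $d=2$ of the bound $\Theta(\log^{d-2}k)$ on the teaching dimension of halfspaces on $[k]^d$ \citep{ChiZol16}. Given $f$ in the closure and finitely many rivals, restrict to a grid on which each rival differs from $f$. This shows that $\tn(f)\le C$.

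(d) Use the array of Example \ref{ex:pairs}.

(e) Computably choose pairwise disjoint discs with rational centers $a_m$, where the $m$-th disc avoids the first $m$ points of $\Q^2$. Put $f_\infty=\emptyset$ and $f_{m,0}=\{a_m\}$. For the decoys $f_{m,i}=h_{m,i,t}$, take $\ell(m)+1$ triangles in the $m$-th disc that have $a_m$ as a vertex and are otherwise disjoint. Let $p_m$ label $a_m$ with 1, and one other point of each decoy with 0. For $h_{m,0,t}$, take a triangle in the disc that contains $a_m$ and no other point of $[t]\cup\dom p_m$. Condition (A2) holds because a point other than $a_m$ lies in at most one decoy, and the other conditions are immediate.

(f) We first show that, for every finite $F\subseteq\N^d$ and every $r$, there are a halfspace $f\supseteq F$ and distinct $v_1,\dots,v_r\in f\setminus F$ such that each $f\setminus\{v_i\}$ is a halfspace. All these halfspaces will have positive coefficients, and so be finite. The use of integer hulls to obtain such examples goes back to \citet{SheZol98}.

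\citet{Rub70} showed that for every $N$ there are positive integers $a,b,c$ such that the convex hull of $\{(x,y)\in\N^2:ax+by\le c\}$ has at least $N$ vertices. At most two vertices share a given coordinate value, so $c/a$ and $c/b$ are at least $N/2-1$. Put $\alpha=(a,b,1,\dots,1)$, and
\[
f=\{u\in\N^d:\alpha\cdot u\le c\},\qquad T=\{u\in\N^d:\alpha\cdot u=c\}.
\]
For large $N\ge r$ we have $F\subseteq f\setminus T$. The face $u_4=\dots=u_d=0$ of the convex hull of $T$ is affinely isomorphic to Rubin's polygon, so this hull has at least $r$ vertices.

For a vertex $v$, take a rational affine function $\lambda$ that is positive at $v$ and negative on $T\setminus\{v\}$. For small rational $\eta>0$, the inequality $\alpha\cdot u+\eta\lambda(u)\le c$ has positive coefficients, and its solutions lie in the finite set $\{u\in\N^d:\alpha\cdot u\le2c+2\}$. Take $\eta$ so small that also $|\eta\lambda|<1$ on this set. Since $\alpha\cdot u-c$ is an integer, the solution set is exactly $f\setminus\{v\}$.

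Such $f$ and $v_i$ can be found by search, since we can list the points of a halfspace with positive coefficients. At stage $m$, choose a point $o_m$ outside all earlier targets. Apply the above with $r=\ell(m)+1$, and with $F$ consisting of $o_m$, the first $m$ points of the domain, and the domains of all earlier patterns. Put $f_{m,0}=f$, $f_{m,i}=f\setminus\{v_i\}$ for $i\ge1$, and $h_{m,i,t}=f_{m,i}$. Let $p_m$ label $o_m,v_1,\dots,v_r$ with 1, and one point $o_m'\notin f$ with 0.

With $f_\infty=\N^d$, conditions (A1), (A2) and (A4) are immediate. Condition (A3) holds because earlier hypotheses omit $o_m$, later ones contain $o_m'$, and each decoy of stage $m$ omits some $v_i$.
\end{proof}

\section{Conclusion and discussion}\label{sec:concl}

The complexities left open by \citet{Ste22} are $\Sigma_4$ for proper CPAC learnability and $\Sigma_3$ for improper (S)CPAC learnability. His characterization by finite VC dimension and computable ERM extends to CPAC learning over every almost teachable SCPAC learnable base class. If the extension is required to relativize, it holds over no other SCPAC learnable base class. The boundary is sensitive to the domain: the characterization is correct for RER classes of halfspaces in $\Q^3$, and incorrect once we keep only the points of $\N^3$.

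What does the lower bound rule out? Facts \ref{fact:scpac} and \ref{fact:witness} have a common form. Each asks for some finite data, including a program, whose correctness is a $\Pi_2$ statement about the class. Every condition of this form is $\Sigma_3$. A $\Sigma_4$-complete set is not $\Pi_4$, so proper CPAC learnability is not characterized by such a condition, by a Boolean combination of them, or by a computable infinite conjunction of them. In particular, no dimension defined by computable witnesses of this kind characterizes it, even among decidable classes of VC dimension 1. The extra quantifier alternation in the asymptotic ERM of \citet{Del23} cannot be removed.

The lower bound also strengthens independence results of the kind in \citet[Proposition 3]{Ste22}. Suppose ZFC is arithmetically sound, and let $T$ be ZFC together with all true $\Sigma_3$ and $\Pi_3$ sentences of arithmetic. Then $T$ is arithmetically sound too, and it settles the PAC, SCPAC and improper CPAC learnability of every member of a computable family. But its theorems form a $\Sigma_4$ set. In the family of Theorem \ref{thm:sigma4}, the indices for which $T$ refutes CPAC learnability thus form a $\Sigma_4$ subset of a $\Pi_4$-complete set, and must omit infinitely many of its elements. For all of these, CPAC learnability is independent of $T$.

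Finally, Proposition \ref{prop:oracle} shows that without oracles, almost teachability alone does not determine the complexity. We do not know whether some other dividing line does.

\begin{question}
Is there an infinite SCPAC learnable base class over which the unrelativized CPAC problem is neither $\Sigma_3$-complete nor $\Sigma_4$-complete?
\end{question}

\small
\begin{thebibliography}{99}

\bibitem[Agarwal et al.(2020)]{Aga20}
S.~Agarwal, N.~Ananthakrishnan, S.~Ben-David, T.~Lechner, and R.~Urner. On learnability with computable learners. In \emph{Algorithmic Learning Theory}, PMLR 117, 2020.

\bibitem[Akbari and Harrison-Trainor(2024)]{AkbHar24}
S.~Akbari and M.~Harrison-Trainor. Computable learning of natural hypothesis classes. arXiv:2407.16663, 2024.

\bibitem[Assouad(1983)]{Ass83}
P.~Assouad. Densit\'e et dimension. \emph{Annales de l'Institut Fourier}, 33(3):233--282, 1983.

\bibitem[Beros(2014)]{Ber14}
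A.~A. Beros. Learning theory in the arithmetic hierarchy. \emph{Journal of Symbolic Logic}, 79(3), 2014.

\bibitem[Bousquet et al.(2020)]{Bou20}
O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In \emph{Conference on Learning Theory}, PMLR 125, 2020.

\bibitem[Calvert(2015)]{Cal15}
W.~Calvert. PAC learning, VC dimension, and the arithmetic hierarchy. \emph{Archive for Mathematical Logic}, 54:871--883, 2015.

\bibitem[Chirkov and Zolotykh(2016)]{ChiZol16}
A.~Yu. Chirkov and N.~Yu. Zolotykh. On the number of irreducible points in polyhedra. \emph{Graphs and Combinatorics}, 32, 2016. arXiv:1306.4289.

\bibitem[Delle Rose et al.(2023)]{Del23}
V.~Delle Rose, A.~Kozachinskiy, C.~Rojas, and T.~Steifer. Find a witness or shatter: the landscape of computable PAC learning. In \emph{Conference on Learning Theory}, PMLR 195, 2023. arXiv:2302.04731.

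\bibitem[Goldman and Kearns(1995)]{GolKea95}
S.~A. Goldman and M.~J. Kearns. On the complexity of teaching. \emph{Journal of Computer and System Sciences}, 50(1):20--31, 1995.

\bibitem[Hellerstein et al.(1996)]{Hel96}
L.~Hellerstein, K.~Pillaipakkamnatt, V.~Raghavan, and D.~Wilkins. How many queries are needed to learn? \emph{Journal of the ACM}, 43(5):840--862, 1996.

\bibitem[Kattermann and Krapp(2025)]{KatKra25}
D.~Kattermann and L.~S. Krapp. Recursively enumerably representable classes and computable versions of the fundamental theorem of statistical learning. arXiv:2511.02644, 2025.

\bibitem[Moran and Yehudayoff(2016)]{MorYeh16}
S.~Moran and A.~Yehudayoff. Sample compression schemes for VC classes. \emph{Journal of the ACM}, 63(3), 2016.

\bibitem[Rubin(1970)]{Rub70}
D.~S. Rubin. On the unlimited number of faces in integer hulls of linear programs with a single constraint. \emph{Operations Research}, 18(5):940--946, 1970.

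\bibitem[Schaefer(1999)]{Sch99}
M.~Schaefer. Deciding the Vapnik--\v{C}ervonenkis dimension is $\Sigma_3^p$-complete. \emph{Journal of Computer and System Sciences}, 58(1):177--182, 1999.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{ShaBen14}
S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.

\bibitem[Shevchenko and Zolotykh(1998)]{SheZol98}
V.~N. Shevchenko and N.~Yu. Zolotykh. Lower bounds for the complexity of learning half-spaces with membership queries. In \emph{Algorithmic Learning Theory}, LNCS 1501, 1998.

\bibitem[Soare(1987)]{Soa87}
R.~I. Soare. \emph{Recursively Enumerable Sets and Degrees}. Springer, 1987.

\bibitem[Sterkenburg(2022)]{Ste22}
T.~F. Sterkenburg. On characterizations of learnability with computable learners. In \emph{Conference on Learning Theory}, PMLR 178:3365--3379, 2022. arXiv:2202.05041.

\end{thebibliography}

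\end{document}
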